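\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\gRS}{\gamma_{\mathrm{RS}}}
\newcommand{\mlow}{\underline{m}}

\title{Replica symmetry breaking and critical storage:\\ the energy-barrier capacity of the Hopfield model\\ lies between $0.1379$ and $0.1383$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The replica symmetric theory of Amit, Gutfreund and Sompolinsky predicts that a Hopfield network of $N$ neurons keeps its retrieval states up to about $0.138N$ patterns. That prediction is made in a region where replica symmetry is unstable. We bound the resulting error without any ansatz on the overlap distribution. By a retrieval state we mean an extensive barrier in the free energy, regarded as a function of the overlap with a stored pattern.

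For the Hopfield model with $K\sim\gamma N$ independent uniform binary patterns we prove two statements. If $\gamma$ is below the replica symmetric value $0.1379\ldots$, then at zero and at small temperature every pattern has such a barrier, within Hamming distance $0.017N$. If $\gamma\ge0.1383$, then at any fixed temperature, zero included, no pattern has one. Both statements hold outside an event of exponentially small probability. The first comes from Gaussian isoperimetry. The second comes from self-consistency equations that remain exact however replica symmetry is broken. For dense networks of even order $P\ge4$ with Gaussian tensor background patterns, we also prove that Gardner's replica symmetric capacity is a lower bound at zero temperature.
\end{abstract}

\section*{Introduction}

Statistical mechanics describes a neural network through its phase diagram, and for an associative memory the most informative line of that diagram is the boundary of the retrieval region. For the Hopfield model \cite{Hopfield} with $N$ neurons and $K=\gamma N$ patterns, Amit, Gutfreund and Sompolinsky (AGS) placed the zero-temperature end of this line at $\gamma\approx0.138$ \cite{AGS}. Their calculation assumes replica symmetry (RS), which is unstable at that very point.

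How far replica symmetry breaking (RSB) moves the answer has been discussed ever since. A first one-step calculation gave $0.144$ \cite{CAG}. Steffan and K\"uhn found instead $0.13819$, with one and with two steps \cite{SK}, while a calculation with infinitely many steps proposed a value above $0.15$ \cite{Tokita}.

Albanese, Alemanno, Alessandrelli and Barra \cite{AAAB} took up the question for Hebbian networks with interactions of even order $P$. Under a one-step ansatz they observed numerically that symmetry breaking raises the critical storage of dense networks, and that it raises it very little. A calculation with finitely many steps cannot tell whether these are properties of the network or of the ansatz. In this paper we control the sign and the size of the correction in the network itself. Retrieval will mean that the free energy, as a function of the Mattis magnetization, has a well of depth proportional to $N$ (Definition \ref{def:barrier}).
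\begin{itemize}
\item \emph{Symmetry breaking does not lower the critical storage.} The Hopfield model with binary patterns retrieves at zero and at small temperature for every load below the AGS value $\gRS=0.1379\ldots$ (Theorem \ref{th:low}). The dense networks of \cite{AAAB}, whose background patterns are Gaussian tensors, retrieve at zero temperature below Gardner's value (Theorem \ref{th:dense}).
\item \emph{In the Hopfield model it raises the critical storage by less than $0.3\%$.} There is an explicit constant $\gamma_*<0.1383$ above which retrieval fails at every temperature (Theorem \ref{th:up} and Proposition \ref{prop:num}).
\end{itemize}

Rigorous work on extensive barriers began with Newman \cite{Newman}, who found them for $\gamma\le0.056$. This was improved to $0.071$ by Loukianova \cite{Loukianova} and to about $0.08$ by Talagrand \cite{Talagrand}. For a related notion based on fixed points, Feng, Shcherbina and Tirozzi \cite{FST} reached $0.113$. Stojnic \cite{Stojnic} studied the same zero-temperature profile as we do, written as a Gaussian bilinear maximization. Evaluating the first levels of his lifted random duality theory, he recovered the values of \cite{AGS} and \cite{SK}. Very recently the limiting free energy of the Hopfield model was shown to exist and was identified by variational formulas \cite{Ali,BD,CCM}. We do not use those formulas. We know of no earlier proof of a bound close to $0.138$, in either direction.

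The paper is organized as follows. Section \ref{sec:gen} contains the definitions. Section \ref{sec:low} proves the lower bounds. The main observation there is that the effective noise on a neuron is an odd Lipschitz function of its couplings, so its tails are no heavier than RS theory predicts. Section \ref{sec:up} proves the upper bound. We extract, step by step, the part of the crosstalk noise shared by all the states in a well, and we show that above $\gamma_*$ it would grow without bound. The iteration is modelled on Bolthausen's construction of TAP solutions \cite{Bolthausen} and on its cavity form \cite{ChenTang}, but we do not need it to converge. Section \ref{sec:num} evaluates $\gamma_*$. Technical lemmas are proved in the appendices.

\section{Generalities}\label{sec:gen}

Throughout, $Z$ is a standard Gaussian variable, with density $\varphi$ and distribution function $\Phi$, and $|\cdot|$ is the Euclidean norm. An event is \emph{exponentially likely} if, for some $c>0$, its probability is at least $1-e^{-cN}$ for all large $N$.

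\begin{definition}
Let $K/N\to\gamma\in(0,\infty)$, and let $\xi^1,\dots,\xi^K$ be independent and uniform on $\{-1,1\}^N$. The Hopfield Hamiltonian is
\[
H_N(\sigma)=-\frac N2\sum_{\mu=1}^K m_\mu(\sigma)^2,\qquad m_\mu(\sigma)=\frac1N\,\xi^\mu\cdot\sigma,\qquad\sigma\in\{-1,1\}^N .
\]
\end{definition}

\begin{definition}\label{def:barrier}
A \emph{level} is a number $m\in[0,1]$ of the form $1-2j/N$ with $j$ an integer. The profile around the first pattern at temperature $T=1/\beta$ is
\[
f_N(T,m)=\frac TN\ln\sum_{\sigma:\,m_1(\sigma)=m}e^{-\beta H_N(\sigma)},\qquad
f_N(0,m)=-\frac1N\min_{\sigma:\,m_1(\sigma)=m}H_N(\sigma).
\]
The \emph{barrier} of the pattern is
\[
B_N(T)=\max_{m\le m'}\big[f_N(T,m')-f_N(T,m)\big],
\]
where $m$ and $m'$ are levels. The barriers of the other patterns are defined in the same way.
\end{definition}

Since $f_N$ is minus the free energy, $B_N(T)\ge\varepsilon$ says that the free energy has a well of depth $\varepsilon N$ at positive magnetization. This is the retrieval state of AGS theory, whether stable or metastable. Newman's criterion is the special case $T=0$, $m'=1$.

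By a gauge transformation we take $\xi^1=\mathbf 1=(1,\dots,1)$, and we write $m(\sigma)$ for the overlap with this pattern. From now on the symbols $m_0,m_1$ denote levels. The other $M=K-1$ patterns are the rows of a matrix $\Xi$ of independent signs. Then
\begin{equation}\label{eq:H}
-H_N(\sigma)=\frac N2m(\sigma)^2+\frac12|\tau|^2,\qquad \tau=X\sigma,\qquad X=\Xi/\sqrt N .
\end{equation}

\begin{definition}
For $y>0$ let
\begin{equation}\label{eq:SD}
S(y)=\frac{2\Phi(y)-1}{y}-2\varphi(y),\qquad
D(y)=\sup_U\frac{\E\big[U(y+Z)\,(1/y-Z)\big]}{\big(\E\, U(y+Z)^2\big)^{1/2}},
\end{equation}
where $U$ ranges over the nonzero bounded functions that are odd and nondecreasing. The two thresholds are
\[
\gRS=\max_{y>0}S(y)^2,\qquad \gamma_*=\sup_{y>0}D(y)^2 .
\]
\end{definition}

\begin{remark}
The zero-temperature AGS equations are $\sqrt\gamma=S(y)$ and $m=2\Phi(y)-1$. The choice $U=\mathrm{sign}$ in \eqref{eq:SD} gives $S(y)$, so $\gRS\le\gamma_*$.
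\end{remark}

We have $S(y)=y^{-1}\int_0^y2x^2\varphi(x)\,dx$. Hence $S$ increases up to the unique point $y_*$ at which $S(y)=2y^2\varphi(y)$, and decreases afterwards. Put $S_*=S(y_*)$, $m_*=2\Phi(y_*)-1$ and $\delta=\Phi(-y_*)=(1-m_*)/2$. Evaluation at $2.137$ and $2.138$ gives
\begin{equation}\label{eq:numbers}
\begin{gathered}
2.137<y_*<2.138,\qquad 0.37135<S_*<0.37136,\qquad 0.967<m_*<0.968,\\
0.0162<\delta<0.0163,\qquad 2\varphi(y_*)>0.081 .
\end{gathered}
\end{equation}

We use the following classical facts, together with the Efron--Stein and Gaussian Poincar\'e inequalities \cite{AT,BLM}.
\begin{itemize}
\item[(F1)] (Gaussian isoperimetry and concentration.) Let $\Delta$ be an $s$-Lipschitz function of a standard Gaussian vector. If it has median zero, then $\Prob(\Delta\le-r)\le\Prob(sZ\le-r)$ for $r>0$. If it has mean zero, then $\E e^{\lambda\Delta}\le e^{\lambda^2s^2/2}$.
\item[(F2)] (Sudakov--Fernique.) If two Gaussian processes have the same means, and the increments of the first have smaller variances, then the first has the smaller expected maximum.
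\item[(F3)] (Talagrand.) A convex $L$-Lipschitz function of independent signs deviates from its mean by more than $r$ with probability at most $Ce^{-cr^2/L^2}$.
\item[(F4)] There is $C_0=C_0(\gamma)\ge1$ such that $\|X\|\le C_0$ is exponentially likely, where $\|X\|$ is the operator norm. Every moment of $\|X\|$ is bounded in $N$.
\end{itemize}
Finally, for a uniform sign $\epsilon$ and a smooth $F$, the trapezoidal rule gives an approximate integration by parts:
\begin{equation}\label{eq:ibp}
\big|\E\,\epsilon F(\epsilon)-\E F'(\epsilon)\big|\le\min\Big\{\sup_{[-1,1]}|F''|,\ \tfrac13\sup_{[-1,1]}|F'''|\Big\}.
\end{equation}

\begin{lemma}\label{lem:reg}
Fix $T\ge0$ and $\varepsilon>0$. There is $\mlow>0$ such that the following statements are exponentially likely.
\begin{itemize}
\item[(a)] $|f_N(T,m)-\E f_N(T,m)|\le\varepsilon$ for all levels $m$.
\item[(b)] $f_N(T,m')\le f_N(T,m)+\varepsilon$ for all levels with $m\le m'\le m+\mlow$.
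\end{itemize}
Moreover, $0\le f_N(T,m)-f_N(0,m)\le T\ln2$ always.
\end{lemma}
The proof is in Appendix \ref{app:reg}.

\section{Lower bound: Gaussian isoperimetry}\label{sec:low}

We compare the ground state energies at two nearby levels. The signal favours the higher level, so we need to bound how much the noise can favour the lower one.

\subsection{The slope of the ground state energy}

Write $\sigma_{-i}$ for $\sigma$ with its $i$-th coordinate removed.

\begin{lemma}\label{lem:slope}
Let $\mathcal E$ be a random function on $\{-1,1\}^N$. Suppose that for each $i$
\[
\mathcal E(\sigma)=\Psi_i(\sigma_{-i},\sigma_ig_i)+\zeta_i\sigma_i ,
\]
where $g_i$ is a standard Gaussian vector independent of $(\Psi_i,\zeta_i)$, the function $\Psi_i$ is $s$-Lipschitz in its second argument, and all the $\zeta_i$ have the law of one variable $\zeta$. For $h>0$ put
\[
p(h)=\min\Big\{\Prob(sZ+\zeta\le-h)+\Prob(\zeta\le-h),\ \inf_{\lambda>0}e^{-\lambda h+\lambda^2s^2/2}\,\E e^{-\lambda\zeta}\Big\}.
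\]
Then for levels $m_0<m_1<1$, with probability at least $1-2p(h)/(1-m_1)$,
\begin{equation}\label{eq:slope}
\max_{m(\sigma)=m_0}\mathcal E(\sigma)\le\max_{m(\sigma)=m_1}\mathcal E(\sigma)+Nh(m_1-m_0).
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma^*$ maximize $\mathcal E(\sigma)+h\sum_j\sigma_j$ on $\{m(\sigma)\le m_1\}$. If $m(\sigma^*)=m_1$, then \eqref{eq:slope} holds.

Let $A_i$ be the set of those $\sigma_{-i}$ for which both values of $\sigma_i$ satisfy the constraint. Define
\[
F_i(g)=\max_{\sigma_{-i}\in A_i}\Big[\Psi_i(\sigma_{-i},g)+h\sum_{j\ne i}\sigma_j\Big],\qquad
\Delta_i=\frac{F_i(g_i)-F_i(-g_i)}2 .
\]
Given $(\Psi_i,\zeta_i)$, the variable $\Delta_i$ is an odd $s$-Lipschitz function of $g_i$. Its median and its mean are therefore zero, and (F1) gives $\Prob(\Delta_i+\zeta_i\le-h)\le p(h)$.

Suppose that $m(\sigma^*)<m_1$ and $\sigma_i^*=-1$. Then $\sigma^*_{-i}\in A_i$, and maximality gives
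\[
F_i(-g_i)-\zeta_i-h\ge F_i(g_i)+\zeta_i+h ,
\]
that is, $\Delta_i+\zeta_i\le-h$. So if $m(\sigma^*)<m_1$, this last inequality holds at more than $N(1-m_1)/2$ sites. By Markov's inequality, that has probability at most $2p(h)/(1-m_1)$.
\end{proof}

\begin{remark}\label{rem:mean}
Suppose that both maxima in \eqref{eq:slope} have variance $O(N)$, and that $2p(h)/(1-m_1)$ stays below a constant less than $1$. Then, by Chebyshev's inequality, \eqref{eq:slope} holds for the expectations up to an error $O(\sqrt N)$.
\end{remark}

\subsection{Case $P=2$ (Hopfield model)}

Let $G(m)=N^{-1}\E\max_{m(\sigma)=m}|\Xi\sigma|$. By \eqref{eq:H} and (F3),
\begin{equation}\label{eq:fG}
\E f_N(0,m)=\tfrac12m^2+\tfrac12G(m)^2+o(1).
\end{equation}
The matrix $\Xi$ cannot simply be replaced by a Gaussian one, because the optimal configuration may have a macroscopic overlap with a few other patterns. We keep those patterns binary.

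\begin{definition}
For $a\in\R^k$ with $|a|\le1$, let $s=\sqrt{1-|a|^2}$ and $\zeta_i=\sum_{\nu\le k}a_\nu\Xi_{\nu i}$. Let $\Gamma$ be an independent $(M-k)\times N$ standard Gaussian matrix. We set
\[
G_a(m)=\frac1N\,\E\max_{m(\sigma)=m}\Big[s|\Gamma\sigma|+\sum_i\zeta_i\sigma_i\Big].
\]
\end{definition}

\begin{lemma}\label{lem:red}
There are numbers $\varepsilon_k\to0$ such that, for each $k$ and uniformly over the levels,
\[
\Big|G(m)-\max_{a\in\R^k,\,|a|\le1}G_a(m)\Big|\le\varepsilon_k+o(1).
\]
\end{lemma}
The proof is in Appendix \ref{app:red}.

\begin{lemma}\label{lem:chevet}
Let the level $m$ tend to $2\Phi(y)-1$, and put $W=sZ+\zeta_1$. Then, uniformly in $a$,
\[
G_a(m)\le s\sqrt\gamma+2\inf_x\big[\Phi(-y)x+\E(W-x)_+\big]+o(1),\qquad
G_0(m)\ge\sqrt\gamma\,m+2\varphi(y)-o(1).
\]
\end{lemma}

\begin{proof}
The first bound is Chevet's comparison. Write $|\Gamma\sigma|=\max_{|v|=1}v\cdot\Gamma\sigma$. Since $(1-v\cdot v')(N-\sigma\cdot\sigma')\ge0$, (F2) allows us to replace $v\cdot\Gamma\sigma$ by $\sqrt N\,v\cdot g+z\cdot\sigma$, with $g$ and $z$ independent standard Gaussian vectors. The term in $g$ contributes $s\sqrt\gamma+o(1)$. The variables $W_i=sz_i+\zeta_i$ are symmetric, and for every $x$
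\[
\sum_iW_i\sigma_i\le\sum_iW_i+N(1-m)x+2\sum_i(-W_i-x)_+ .
\]
Taking expectations proves the first bound.

For the second, take $v=\Gamma\mathbf 1/|\Gamma\mathbf 1|$. Then $\Gamma^{\mathsf T}v=N^{-1}|\Gamma\mathbf 1|\,\mathbf 1+z^\perp$, where $z^\perp$ is a standard Gaussian vector in the hyperplane orthogonal to $\mathbf 1$. Put the negative spins at the smallest coordinates of $z^\perp$. Then $v\cdot\Gamma\sigma/N$ tends to $\sqrt\gamma\,m+\E[Z\,\mathrm{sign}(y+Z)]=\sqrt\gamma\,m+2\varphi(y)$.
\end{proof}

\begin{theorem}\label{th:low}
Let $0<\gamma<\gRS$. There are $\varepsilon,T_0>0$ and levels $0.966<m_0<m_1$ such that the following is exponentially likely: for every pattern and every $T\in[0,T_0]$,
\[
f_N(T,m_1)\ge f_N(T,m_0)+\varepsilon .
\]
In particular, around every pattern there is a Hamming ball of radius less than $0.017N$ containing a local minimum of $H_N$ whose energy is at least $\varepsilon N$ below the energy of every point on the boundary of the ball.
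\end{theorem}

\begin{proof}
By Lemma \ref{lem:reg} and a union bound over the patterns, it suffices to prove that
\[
\liminf_N\big[\E f_N(0,m_1)-\E f_N(0,m_0)\big]>0 .
\]
Fix a small $\eta\in(0,10^{-4})$, and take levels $m_1\to m_*$ and $m_0\to m_*-\eta$. Choose $k$ with $\varepsilon_k\le\eta^2$, and let $a$ maximize $G_a(m_0)$. All estimates below are uniform in $a$.

We claim that there are $c=c(\gamma)>0$ and $h\in(0,2.9]$ such that
\begin{equation}\label{eq:claim}
G_a(m_0)\le G_a(m_1)+h\eta+o(1),\qquad hG_a(m_1)\le m_*-c+\eta+o(1).
\end{equation}
Given the claim, \eqref{eq:fG} and Lemma \ref{lem:red} yield
\[
\E f_N(0,m_1)-\E f_N(0,m_0)\ge\eta\big(m_*-hG_a(m_1)\big)-C\eta^2-o(1)\ge c\eta-(C+1)\eta^2-o(1).
\]
This is positive for small $\eta$, and the theorem follows.

To prove the claim, we apply Lemma \ref{lem:slope} to $\mathcal E(\sigma)=s|\Gamma\sigma|+\sum_i\zeta_i\sigma_i$, with $g_i$ the $i$-th column of $\Gamma$. The maxima have variance $O(N)$. By Remark \ref{rem:mean}, the first inequality in \eqref{eq:claim} holds whenever $p(h)$ is below $\delta$ by a fixed amount. Since $\E e^{-\lambda\zeta}\le e^{\lambda^2|a|^2/2}$, we have $p(h)\le e^{-h^2/2}$. Thus $h=2.9$ is always admissible, because $e^{-2.9^2/2}<0.015$.

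Put $R=2\inf_x[\delta x+\E(W-x)_+]$, so that $G_a(m_1)\le s\sqrt\gamma+R+o(1)$. Using $(W-x)_+\le\lambda^{-1}e^{\lambda(W-x)-1}$ and $\E e^{\lambda W}\le e^{\lambda^2/2}$, and optimizing over $x$ and $\lambda$, we get
\[
R\le2\delta\sqrt{2\ln(1/\delta)}\le0.094 .
\]

\emph{First case: $s\sqrt\gamma\le0.23$.} Take $h=2.9$. Then $hG_a(m_1)\le0.94+o(1)$, and \eqref{eq:claim} holds.

\emph{Second case: $s\sqrt\gamma>0.23$.} We first show that $a$ is small. By Lemma \ref{lem:chevet} and the choice of $a$,
\[
\sqrt\gamma\,(m_*-\eta)+0.081-o(1)\le G_0(m_0)\le G_a(m_0)\le s\sqrt\gamma+0.094+2.9\eta+o(1).
\]
Hence $m_*-s\le0.014/0.23$ for large $N$. It follows that $s>0.9$, and that $\vartheta=|a|^2/s^2$ is at most $1/4$.

Next we compare $W$ with $Z$. Apply the second bound in \eqref{eq:ibp} along the path $\sqrt t\,\epsilon+\sqrt{1-t}\,Z$. This gives $|\E F(b\epsilon)-\E F(bZ)|\le b^4\sup|F''''|/12$. We use it to replace the signs in $\zeta_1$ by Gaussians one at a time, after averaging over the term $sZ$. Since $\sup|\varphi'''|\le0.551$ and $\sup|\varphi''|\le0.4$, the result is
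\[
\Prob(W\le-h)\le\Phi(-h)+0.046\,\vartheta^2,\qquad R\le2\varphi(y_*)+0.067\,\vartheta^2 .
\]
For the second inequality we took $x=y_*$ in the definition of $R$.

Now choose $h=y_*+2\vartheta^2+\eta$, which is at most $2.27$. Since $\varphi(2.27)>0.03$, we have $\Phi(-h)\le\delta-0.03(2\vartheta^2+\eta)$. Hoeffding's inequality gives $\Prob(\zeta\le-h)\le e^{-2/\vartheta}\le0.006\,\vartheta^2$. Therefore $p(h)\le\delta-0.03\eta$, and $h$ is admissible.

Finally, $s=(1+\vartheta)^{-1/2}\le1-0.42\,\vartheta$ and $S_*+2\varphi(y_*)=m_*/y_*$. So
\[
G_a(m_1)\le\frac{m_*}{y_*}-0.13\,\vartheta-0.9\,(S_*-\sqrt\gamma)+o(1).
\]
Moreover,
\[
(y_*+2\vartheta^2)\Big(\frac{m_*}{y_*}-0.13\,\vartheta\Big)\le m_*+\vartheta\,(0.92\,\vartheta-0.27)\le m_* .
\]
This proves the second inequality in \eqref{eq:claim}, with $c=1.8\,(S_*-\sqrt\gamma)$ in this case.
\end{proof}

\subsection{Case $P>2$ (dense networks)}

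We take the model in the form analysed in \cite{AAAB}, up to the unit of energy.

\begin{definition}\label{def:dense}
Let $P\ge4$ be even and let $K/N^{P-1}\to\gamma>0$. The first pattern is $\mathbf 1$. The patterns $\xi^2,\dots,\xi^K$ are tensors of order $P/2$ with independent standard Gaussian entries. The Hamiltonian is given by
\[
-H_N^{(P)}(\sigma)=\frac N2m(\sigma)^P+\frac1{2N^{P-1}}\sum_{\mu\ge2}\Big[\big(\xi^\mu\cdot\sigma^{\otimes P/2}\big)^2-N^{P/2}\Big].
\]
The profile and the barrier of the first pattern are as in Definition \ref{def:barrier}.
\end{definition}

Gardner's zero-temperature RS equation \cite{Gardner,AAAB} is $m=\mathrm{erf}\big(\tfrac12\sqrt{P/\gamma}\,m^{P-1}\big)$. It has a positive solution up to
\[
\gRS^{(P)}=\max_{y>0}\frac{P\,(2\Phi(y)-1)^{2P-2}}{2y^2}.
\]

\begin{theorem}\label{th:dense}
For the network of Definition \ref{def:dense} with $\gamma<\gRS^{(P)}$, there is $\varepsilon>0$ such that $\Prob(B_N(0)\ge\varepsilon)\to1$.
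\end{theorem}

\begin{proof}
Put $\kappa=N^{1-P/2}$. The noise is a sum of independent processes $V_\mu=\frac\kappa2(Y_\mu^2-1)$, where $Y_\mu$ is a centred Gaussian process with covariance $q^{P/2}$ and $q=\sigma\cdot\sigma'/N$. Thus $V_\mu$ is centred, with covariance $\kappa^2q^P/2$.

Fix $\beta$ and a level. In the logarithm of the partition function, replace the $V_\mu$ one at a time by Gaussian processes with the same covariance. Let $\omega_0$ be the Gibbs average without the process being replaced. In the Taylor expansion of $\E\ln\omega_0(e^{\beta V})$ the terms of order at most two agree. The remainder is at most
\[
C\,\E\big[\omega_0(|V|^3e^{\beta|V|})\,\omega_0(e^{\beta|V|})\big]=O(\kappa^3).
\]
The total error is $O(K\kappa^3)=o(N)$. By the Efron--Stein inequality, the variance of the logarithm is $O(K\kappa^2)=O(N)$. Letting $\beta\to\infty$ after $N\to\infty$, we obtain in probability
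\[
f_N(0,m)=\frac{m^P}2+\sqrt{\frac\gamma2}\,\frac1N\,\E\max_{m(\sigma)=m}\mathcal E(\sigma)+o(1),\qquad
\mathcal E(\sigma)=\sqrt{\frac{P!}{N^{P-1}}}\sum_{|I|=P}g_I\prod_{i\in I}\sigma_i .
\]
Here the $g_I$ are independent standard Gaussians. The covariance of $\mathcal E$ is $Nq^P+O(1)$, and the $O(1)$ term is negligible by Gaussian interpolation.

Lemma \ref{lem:slope} applies to $\mathcal E$ with $g_i=(g_I)_{I\ni i}$, $s=\sqrt P$ and $\zeta=0$. Let $y$ attain $\gRS^{(P)}$ and put $\bar m=2\Phi(y)-1$. Take $m_1\to\bar m$, $m_0\to\bar m-\eta$ and $h=\sqrt P(y+\eta)$. Then $p(h)\le\Phi(-y-\eta)<(1-\bar m)/2$, and Remark \ref{rem:mean} gives
\[
f_N(0,m_1)-f_N(0,m_0)\ge\eta\Big(\frac P2\bar m^{P-1}-y\sqrt{\frac{\gamma P}2}\Big)-C\eta^2-o(1).
\]
The bracket is positive exactly when $\gamma<\gRS^{(P)}$.
\end{proof}

\section{Upper bound: iterated cavity fields}\label{sec:up}

We return to the Hopfield model. Throughout this section we suppose that a well exists, and we derive equations that it must satisfy.

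Precisely, we assume that $T>0$ and that, along a subsequence, there are levels $m_0<m_1$ with
\begin{equation}\label{eq:well}
\E f_N(T,m_1)\ge\E f_N(T,m_0)+4\varepsilon
\end{equation}
for some fixed $\varepsilon>0$. We restrict the Gibbs measure to $\{m(\sigma)\ge m_0\}$. By Lemma \ref{lem:reg}, it is exponentially likely that the restricted measure gives exponentially small mass to $\{m(\sigma)\le m_0+\mlow\}$. We pass to further subsequences without comment.

\subsection{Order parameters}

For vectors in $\R^N$ or $\R^M$ we write $(x,x')=x\cdot x'/N$ and $\|x\|_N^2=(x,x)$. For a function on $\R$ we write $\|f\|^2=\E f(Z)^2$. A \emph{line} $\ell$ is a row $\mu$ or a column $i$ of $\Xi$, and $\E_\ell$ is the expectation over that line alone. A sequence of vector-valued functions $x=x(\Xi)$ is \emph{stable} if
\[
\max_\ell\E\|x-\E_\ell x\|_N^2\to0 .
\]

\begin{definition}
Fix an integer $k$ and a finite set $\mathcal F$ of nonzero Lipschitz functions from $\R$ to $[-1,1]$. For words $w$ of length at most $k$ in the alphabet $\mathcal F$, we define vectors $x^w,z^w\in\R^N$ and $v^w\in\R^M$ and numbers $n_w$. We start from $x^\emptyset=\mathbf 1$ and $n_\emptyset=1$, and set
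\[
v^w_\mu=\frac1{\sqrt\gamma\,n_w}\sum_iX_{\mu i}\,\E_\mu x^w_i,\qquad
z^w_i=\sum_\mu X_{\mu i}\,\E_iv^w_\mu,\qquad
x^{wf}_i=f(z^w_i),\qquad n_{wf}=\|f\| .
\]
\end{definition}

\begin{lemma}\label{lem:probe}
The vectors $x^w$ and $v^w$ are stable. In probability, $\|x^w\|_N\to n_w$ and $\|v^w\|_N\to1$. The coordinates of $v^w$ are sub-Gaussian, uniformly in $N$.
\end{lemma}
The proof is in Appendix \ref{app:probe}.

\begin{definition}
The vector of order parameters $\Theta(\sigma)\in\R^n$ lists $m(\sigma)$ and all the numbers $(x^w,\sigma)$ and $(v^w,\tau)$. Each entry is truncated to $[-2C_0,2C_0]$, which has no effect with probability tending to one. For $t\in\R^n$, we denote by $\omega$ the Boltzmann average with weight
\[
\mathbf 1_{\{m(\sigma)\ge m_0\}}\exp\big(-\beta H_N(\sigma)+t\cdot\Theta(\sigma)\big).
\]
\end{definition}

The construction is symmetric under permutations of the rows and of the columns. The term $t\cdot\Theta$ will be $o(N)$. As in \cite{GG}, its purpose is to suppress thermal fluctuations. It will pin $\Theta$, but not the two-replica overlap $q_{12}=(\sigma^1,\sigma^2)$, whose distribution is left arbitrary.

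We also need cavity versions of these objects. For a line $\ell$, we obtain $\Theta^\ell$ from $\Theta$ by replacing $x^w,v^w$ with $\E_\ell x^w,\E_\ell v^w$, and by setting $\tau_\mu=0$ if $\ell=\mu$, or $\sigma_i=0$ if $\ell=i$. Then $\Theta^\ell$ does not depend on the line $\ell$. For a column we write $m^i=m(\sigma)-\sigma_i/N$ and $\tau^i=\tau-\sigma_iX_i$, where $X_i$ is the $i$-th column of $X$.

Let $\tilde\omega_\ell$ be defined like $\omega$, with $\Theta^\ell$ in place of $\Theta$. For a column we also replace the constraint by $m^i\ge m_0$, which only removes configurations at the level $m_0$. By \eqref{eq:H}, there is a Boltzmann average $\omega_\ell$ that does not depend on the line $\ell$ and satisfies
\begin{equation}\label{eq:cav}
\tilde\omega_\ell(O)=\frac{\omega_\ell(OF_\ell)}{\omega_\ell(F_\ell)},\qquad
F_\mu=e^{\beta\tau_\mu^2/2},\qquad F_i=\cosh\beta(m^i+X_i\cdot\tau^i).
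\end{equation}
For a column, $O$ is a function of $\sigma_{-i}$.

\begin{lemma}\label{lem:pin}
There are deterministic vectors $t=t_N$ with $|t_N|=o(N)$, a point $\theta\in\R^n$, and permutation-invariant weights $\W=\W_N(\Xi)\ge0$ with $\E\W=1$, for which the following hold.
\begin{itemize}
\item[(a)] Under the probability $\W\,d\Prob$, both $\omega(|\Theta-\theta|)$ and $\omega_\ell(|\Theta^\ell-\theta|)$ tend to zero in probability.
\item[(b)] The total variation distance between $\tilde\omega_\ell$ and $\omega$ tends to zero in probability. For a row, $\sup_\sigma|d\tilde\omega_\mu/d\omega-1|\to0$ in $L^p$ for every $p<\infty$.
\item[(c)] For each line there is $\W_\ell\ge0$, not depending on that line, such that $\W-\W_\ell\to0$ in $L^p$ for every $p<\infty$.
\end{itemize}
Once $t_N$ is fixed, the weights can be chosen so that their suprema grow as slowly as we please.
\end{lemma}
The proof is in Appendix \ref{app:pin}. We let the weights grow so slowly that (b), (F4) and the convergences in Lemma \ref{lem:probe} remain valid under the weighted measures, and in any case no faster than $\ln N$.

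We write $\langle\cdot\rangle=\E[\W\,\omega(\cdot)]$, also for two replicas. The coordinates of $\theta$ corresponding to $m(\sigma)$, $(x^w,\sigma)$ and $(v^w,\tau)$ are denoted by $\bar m$, $A_w$ and $b_w$. We also set
\[
\chi=\lim_N\beta\,\langle1-q_{12}\rangle\ge0 .
\]
Note that $A_\emptyset=\bar m\ge\mlow$ and that $|b_w|\le C_0$.

\subsection{Self-consistency equations}

\begin{proposition}[Removing a pattern]\label{prop:row}
We have $\chi<1$, and for every word $w$
\begin{equation}\label{eq:row}
(1-\chi)\,b_w=\sqrt\gamma\,A_w/n_w .
\end{equation}
\end{proposition}

\begin{proof}
We drop the index $w$. By symmetry, $b=\gamma\langle v_\mu\tau_\mu\rangle+o(1)$, and both $\langle\tau_\mu^2\rangle$ and $\E\,\omega(\tau_\mu^2)$ are bounded. By Lemma \ref{lem:pin}(b,c) and H\"older's inequality, we may pass from $(\W,\omega)$ to $(\W_\mu,\tilde\omega_\mu)$ and back in the averages below, at a cost $o(1)$.

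After this replacement, the row $\mu$ enters only through $v_\mu$ and $\tau_\mu$. Both are linear in that row, so we may regard its entries as real variables. Writing $\partial_i=\partial/\partial\Xi_{\mu i}$, we have
\[
\partial_iv_\mu=\frac{\E_\mu x_i}{n_w\sqrt{\gamma N}},\qquad
\partial_i\tilde\omega_\mu(\sigma_i)=\frac\beta{\sqrt N}\big[\tilde\omega_\mu(\tau_\mu)-\tilde\omega_\mu(\sigma_i)\,\tilde\omega_\mu(\sigma_i\tau_\mu)\big].
\]
Expand $\tau_\mu=N^{-1/2}\sum_i\Xi_{\mu i}\sigma_i$, and apply \eqref{eq:ibp} to each function $v_\mu\tilde\omega_\mu(\sigma_i)$.

We estimate the error. Since $|\tau_\mu|\le\sqrt N$, moving one entry within $[-1,1]$ changes the Boltzmann weights by a bounded factor. The second derivative is therefore at most $CN^{-1}(1+|v_\mu|)(1+\tilde\omega_\mu(\tau_\mu^2))$ on that whole interval. Also $|v_\mu|\le\ln N$, except with a probability smaller than any power of $N$. So the errors add up to $O(N^{-1/2}\ln^2N)$, and
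\[
\langle v_\mu\tau_\mu\rangle=\frac{\langle(x,\sigma)\rangle}{n_w\sqrt\gamma}+\beta\big\langle v_\mu\tau^1_\mu(1-q_{12})\big\rangle+o(1).
\]
Sum over $\mu$ and divide by $N$. The last average becomes $\beta\langle(v,\tau^1)(1-q_{12})\rangle$, which tends to $\chi b$ by Lemma \ref{lem:pin}(a). This proves \eqref{eq:row}.

For $w=\emptyset$, equation \eqref{eq:row} reads $(1-\chi)b_\emptyset=\sqrt\gamma\,\bar m>0$. To prove $\chi<1$ it therefore suffices to show that $b_\emptyset\ge0$. Let $\psi(r)=L\tanh(r/L)$, with $L$ fixed. This time we expand $v_\mu=(\gamma N)^{-1/2}\sum_i\Xi_{\mu i}$ and apply \eqref{eq:ibp} to $\tilde\omega_\mu(\psi(\tau_\mu))$. The errors are bounded as before. Each resulting term carries a factor $m(\sigma)$, which we may replace by $\bar m$. We get
\[
\sqrt\gamma\,\langle v_\mu\psi(\tau_\mu)\rangle
=\bar m\,\E\W\Big[\omega(\psi'(\tau_\mu))+\beta\,\mathrm{Cov}_\omega\big(\tau_\mu,\psi(\tau_\mu)\big)\Big]+o(1).
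\]
The bracket is nonnegative, because $\psi$ is increasing.

To remove the truncation, note that $|r-\psi(r)|\le L^{-1/2}|r|^{3/2}$. Moreover $\E\W_\mu v_\mu^4$ is bounded, because $\W_\mu$ does not depend on the row $\mu$. H\"older's inequality then gives $b_\emptyset\ge-CL^{-1/2}$. Now let $L\to\infty$.
\end{proof}

\begin{proposition}[Removing a neuron]\label{prop:col}
For every word $w$ of length less than $k$, there is an odd nondecreasing function $U_w:\R\to[-1,1]$ such that $u_w(z)=U_w(\bar m+b_wz)$ satisfies
\begin{equation}\label{eq:col}
\bar m=\E\, u_w(Z),\qquad \chi b_w=\E\, Zu_w(Z),\qquad A_{wf}=\E f(Z)u_w(Z)\quad(f\in\mathcal F).
\end{equation}
\end{proposition}

\begin{proof}
We drop the index $w$ and work under the probability proportional to $\W_i\,d\Prob$. Under it, the column $i$ is still uniform and independent of the other columns. Put $\tau^\perp=\tau^i-b\,\E_iv$, so that
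\[
X_i\cdot\tau^i=b\,z_i+X_i\cdot\tau^\perp .
\]
With probability tending to one, the other columns are such that $\sup_\sigma\|\tau^\perp\|_N\le C$ and $\|\E_iv\|_N\le2$. We work on this event. On it, $z_i$ and $X_i\cdot\tau^\perp$ are uniformly sub-Gaussian in the column. By Lemmas \ref{lem:probe} and \ref{lem:pin}(a), we have $m^i\to\bar m$ and $(\E_iv,\tau^\perp)\to0$ under $\omega_i$, in probability.

Let $Q_\pm=\omega_i(e^{\pm\beta X_i\cdot\tau^\perp})$ and $\Delta=(2\beta)^{-1}\ln(Q_+/Q_-)$. Then, in probability,
\begin{equation}\label{eq:tanh}
\omega(\sigma_i)=\frac{\omega_i\big(\sinh\beta(m^i+X_i\cdot\tau^i)\big)}{\omega_i\big(\cosh\beta(m^i+X_i\cdot\tau^i)\big)}+o(1)
=\tanh\beta(\bar m+bz_i+\Delta)+o(1).
\end{equation}
The variables $Q_\pm$ are tight and $Q_+Q_-\ge1$, so $\Delta$ is tight. Reversing the column changes the sign of $\Delta$, so its law is symmetric.

We claim that $z_i$ is asymptotically standard Gaussian and independent of $\Delta$. Draw $J$ independent replicas from $\omega_i$. Their empirical averages approximate $Q_\pm$ with mean square error $O(1/J)$. It is therefore enough to prove, for fixed $J$, asymptotic independence of $z_i$ from the $J$ fields $X_i\cdot\tau^{\perp,j}$.

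Condition on the other columns and on the replicas. Let $e=\E_iv/\sqrt N$, and let $d$ be a fixed linear combination of the vectors $\tau^{\perp,j}/\sqrt N$. In probability, $|e|\to1$, $\max_\mu|e_\mu|\to0$ and $e\cdot d\to0$, while $|d|\le C$. The joint characteristic function then satisfies
\[
\prod_\mu\cos(\lambda e_\mu+d_\mu)=e^{-\lambda^2/2}\prod_\mu\cos d_\mu+o(1).
\]
To see this, fix a small $r>0$. At most $C^2/r^2$ indices have $|d_\mu|>r$, and at those indices $e_\mu$ is negligible. At the other indices we use $\ln\cos x=-x^2/2+O(x^4)$, with total error $O(r^2)+o(1)$. Letting $r\to0$ proves the claim. No bound on the individual coordinates of $d$ was needed, so macroscopic overlaps with other patterns are allowed.

Let $\Delta_\infty$ be a limit in law of $\Delta$, and put $U(x)=\E\tanh\beta(x+\Delta_\infty)$. This function is odd and increasing. By the symmetry among the sites and \eqref{eq:tanh},
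\begin{align*}
\bar m&=\lim\E\W\,\omega(\sigma_i)=\E\,U(\bar m+bZ),\\
A_{wf}&=\lim\E\W f(z_i)\,\omega(\sigma_i)=\E f(Z)U(\bar m+bZ),\\
\chi&=\lim\beta\,\E\W\,\big(1-\omega(\sigma_i)^2\big)=\E\,U'(\bar m+bZ).
\end{align*}
Gaussian integration by parts turns the last identity into $\chi b=\E\, Zu(Z)$.
\end{proof}

\begin{remark}
At a fixed point of the iteration, \eqref{eq:row} and \eqref{eq:col} become the AGS equations with a general response function $U$ in place of the hyperbolic tangent. Equations of this form appear in the signal-to-noise analysis of analogue networks \cite{SF}. Here all the effects of symmetry breaking are contained in $U$, and we only use that $U$ is odd and nondecreasing. Monotonicity matters: nonmonotone responses are known to give larger capacities \cite{Morita}.
\end{remark}

\begin{theorem}\label{th:up}
Let $\gamma>\gamma_*$, and fix $T\ge0$ and $\varepsilon>0$. In the Hopfield model it is exponentially likely that every pattern has barrier $B_N(T)\le\varepsilon$.
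\end{theorem}

\begin{proof}
By Lemma \ref{lem:reg}(a) and a union bound over the patterns, it suffices to rule out \eqref{eq:well} for every $\varepsilon>0$. If \eqref{eq:well} holds at $T=0$, then it holds at some small $T>0$ with a smaller $\varepsilon$. So we assume \eqref{eq:well} with $T>0$. This determines $\mlow$.

Choose $\Lambda>1$ and $\eta>0$ such that $\sqrt\gamma\,(1-2\eta/\mlow)\ge\Lambda\sqrt{\gamma_*}$. Then choose $k$ such that $\Lambda^k\sqrt\gamma\,\mlow>C_0$. By Helly's theorem, the nondecreasing functions from $\R$ to $[-1,1]$ form a compact set for the norm $\|\cdot\|$. We choose the finite alphabet $\mathcal F$ so that each of them is within $\eta$ of some element of $\mathcal F$.

By Proposition \ref{prop:row}, $b_\emptyset=\sqrt\gamma\,\bar m/(1-\chi)\ge\sqrt\gamma\,\mlow$.

Now let $w$ have length less than $k$, and suppose that $b_w>0$. Put $y=\bar m/b_w$. Then $u_w(Z)$ is an odd nondecreasing function of $y+Z$. The first two equations in \eqref{eq:col} and the definition of $\gamma_*$ give
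\begin{equation}\label{eq:one}
(1-\chi)\,b_w=\E\big[u_w(Z)(1/y-Z)\big]\le\sqrt{\gamma_*}\,\|u_w\| .
\end{equation}
Take $f\in\mathcal F$ with $\|f-u_w\|\le\eta$. We have $\|u_w\|\ge\E u_w(Z)\ge\mlow$. So \eqref{eq:row} and the third equation in \eqref{eq:col} give
\begin{equation}\label{eq:two}
(1-\chi)\,b_{wf}=\sqrt\gamma\,\frac{\E f(Z)u_w(Z)}{\|f\|}\ge\sqrt\gamma\,\big(\|u_w\|-2\eta\big)\ge\Lambda\sqrt{\gamma_*}\,\|u_w\| .
\end{equation}
Since $\chi<1$, \eqref{eq:one} and \eqref{eq:two} imply $b_{wf}\ge\Lambda b_w$. After $k$ steps we reach a word with $b_w>C_0$, which is impossible.
\end{proof}

\section{Evaluation of the maximal storage}\label{sec:num}

\begin{proposition}\label{prop:num}
$0.1379<\gRS\le\gamma_*<0.1383$.
\end{proposition}

\begin{proof}
The first inequality follows from \eqref{eq:numbers}. To bound $\gamma_*$, we fold the Gaussian integral in \eqref{eq:SD} onto $x>0$. Put
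\[
\rho(x)=2\varphi(y)\cosh(yx)\,e^{-x^2/2},\qquad \kappa(x)=(y+1/y)\tanh(yx)-x .
\]
Then $\rho$ is a probability density on $(0,\infty)$, and
\[
D(y)=\sup_U\frac{\int U\kappa\rho}{(\int U^2\rho)^{1/2}},\qquad \int\kappa\rho=S(y)>0,
\]
where $U$ is now nonnegative and nondecreasing. The function $\kappa$ is concave and $\kappa(0)=0$. It has its maximum at $\hat x=\operatorname{arsinh}(y)/y$, where it equals $\sqrt{1+y^2}-\operatorname{arsinh}(y)/y$. This value increases with $y$ and bounds $D(y)$. Hence $D(y)^2\le0.365^2<0.134$ for $y\le0.8$.

For larger $y$ we find the optimal $U$. The function
\[
I(x)=\int_x^\infty\big(\kappa(x')-\kappa(x)\big)\rho(x')\,dx'
\]
decreases on $[0,\hat x]$ from $S(y)$ to a negative value. Let $x_0$ be its zero in that interval, and put $\bar\kappa(x)=\kappa(\min(x,x_0))$. The difference $\kappa-\bar\kappa$ is first zero, then positive, then negative, and its integral against $\rho$ vanishes. So $\int U\kappa\rho\le\int U\bar\kappa\rho$ for every nondecreasing $U$. By the Cauchy--Schwarz inequality,
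\begin{equation}\label{eq:iso}
D(y)^2\le\int\bar\kappa^2\rho=S(y)^2+\mathrm{Var}_\rho(\bar\kappa)\le S(y)^2+\int_0^{x_0}\big(\kappa(x_0)-\kappa\big)^2\rho .
\end{equation}

Suppose that positive numbers $t,c,r$ satisfy
\begin{equation}\label{eq:cert}
\kappa(t)\ge c,\qquad 2\varphi(y)\cosh(yt)\le r,\qquad S(y)\le c\,(1-rt/2).
\end{equation}
Let $x_1\le t$ be the first point at which $\kappa=c$. By concavity, $I(x_1)\le S(y)-c+crt/2\le0$. Hence $x_0\le t$ and $\kappa(x_0)\le c$. Using concavity again in \eqref{eq:iso}, we get
\[
D(y)^2\le S(y)^2+c^2rt/3 .
\]
The following choices cover all $y\ge0.8$.
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
range of $y$ & bound on $S$ & $t$ & $c$ & $r$ & bound on $D^2$\\ \hline
$[0.8,1]$ & $0.2$ & $0.5$ & $0.26$ & $0.63$ & $0.048$\\
$[1,1.7]$ & $0.348$ & $0.5$ & $0.42$ & $0.55$ & $0.1373$\\
$[1.7,2]$ & $0.3693$ & $0.14$ & $0.39$ & $0.2$ & $0.1379$\\
$[2,2.1]$ & $0.37121$ & $0.096$ & $0.375$ & $0.11$ & $0.138293$\\
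$[2.1,\infty)$ & $0.37136$ & $0.087$ & $0.375$ & $0.09$ & $0.138276$
\end{tabular}
\end{center}
Each row is checked at its endpoints. The function $S$ increases on $(0,y_*]$ and is at most $S_*$ everywhere. The quantity $2\varphi(y)\cosh(yt)$ decreases in $y$ for $y\ge t$. The quantity $\kappa(t)$ increases in $y$ for $y\ge1$. In the first row we use instead $\kappa(t)\ge y^2t\,(1-(1+y^2)t^2/3)\ge0.32\cdot\frac56$.
\end{proof}

\begin{corollary}
In the Hopfield model with binary patterns, the zero-temperature barrier is bounded away from zero for $0<\gamma\le0.1379$. For $\gamma\ge0.1383$, the barrier tends to zero at every fixed temperature. Both statements hold for all patterns simultaneously, with probability tending to one.
\end{corollary}

\section{Conclusions and outlooks}

When retrieval is defined by an extensive barrier in the Mattis magnetization, the critical storage of the Hopfield model is $0.138$ to three decimal places. Symmetry breaking cannot lower the replica symmetric value. Symmetry breaking and thermal noise together cannot raise it by more than $0.0004$. The resulting window contains the value of Steffan and K\"uhn \cite{SK} and excludes the larger values of \cite{CAG,Tokita}.

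Several questions remain open here. We have not located the transition inside the window, nor shown that it occurs at a single load. Theorem \ref{th:up} concerns the free energy profile, so it does not exclude local minima near a pattern that trap a given dynamics at somewhat larger loads. For dense networks we have proved only the lower bound, and only for Gaussian tensor background patterns.

\appendix

\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}

The function $f_N(T,m)$ is convex in $\Xi$. On the convex set $\{\|X\|\le C_0\}$ it is $C_0/\sqrt N$-Lipschitz, so there it coincides with a convex function that has this Lipschitz constant everywhere. On sign matrices it is at most polynomially large in $N$. Statement (a) follows from (F3), (F4) and a union bound over the levels.

For (b), let $j=N(m'-m)/2$. Map each configuration at level $m'$ to one at level $m$ by reversing its first $j$ positive spins. If $\|X\|\le C_0$, this changes the energy by at most $C\sqrt{jN}$. The map is at most $\binom Nj$-to-one. Both $\sqrt{j/N}$ and $N^{-1}\ln\binom Nj$ are small when $m'-m$ is small, which proves (b).

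The last statement holds because a level contains at most $2^N$ configurations. \qed

\section{Proof of Lemma \ref{lem:red}}\label{app:red}

Let $\Xi'$ consist of the last $M-k$ rows of $\Xi$, and let
\[
V_a=\big\{v\in\R^{M-k}:\ |v|\le s,\ \max_\mu|v_\mu|\le k^{-1/2}\big\}.
\]
For an $(M-k)\times N$ matrix $Y$, put
\[
L_a(Y)=\frac1N\max_{m(\sigma)=m}\ \max_{v\in V_a}\Big[v\cdot Y\sigma+\sum_i\zeta_i\sigma_i\Big].
\]

\emph{Splitting off the large coordinates.} We have $|\Xi\sigma|=\max_{|v|\le1}v\cdot\Xi\sigma$, so $G(m)\ge\E L_a(\Xi')$ for every $a$. Conversely, split any $v$ into its $k$ largest coordinates, which form a vector $a$, and a remainder, which lies in $V_a$. There are at most $M^k$ choices for the positions of the large coordinates. On $\{\|X\|\le C_0\}$ the corresponding maxima are continuous in $a$, uniformly in $N$, so a finite net of values of $a$ suffices. Each of these maxima is convex and $N^{-1/2}$-Lipschitz in $\Xi$. By (F3) and a union bound,
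\[
G(m)=\max_a\E L_a(\Xi')+o(1).
\]

\emph{Passing to Gaussian entries.} We follow the usual universality argument \cite{CH}. Replace $V_a$ by a $(1/k)$-net of it with at most $(3k)^M$ points. Then replace the maximum by $\lambda^{-1}\ln\sum\exp(\lambda\,\cdot)$, with $\lambda=k^{1/6}$. These two steps change $\E L_a$ by $O(k^{-1/6}\ln k)$, both for $\Xi'$ and for $\Gamma$.

Now differentiate the expectation along the path $Y=\sqrt t\,\Xi'+\sqrt{1-t}\,\Gamma$. Use Gaussian integration by parts for $\Gamma$ and the first bound in \eqref{eq:ibp} for $\Xi'$. The second-order terms cancel. Changing one entry within $[-1,1]$ changes the Gibbs weights by a bounded factor, because $\lambda|v_\mu|\le1$. So the derivative is at most
\[
\frac{C\lambda^2}N\sum_{\mu,i}\E\,\omega_t(|v_\mu|^3)\le C\lambda^2k^{-1/2}=Ck^{-1/6},
\]
where $\omega_t$ is the interpolating Gibbs average. Hence $|\E L_a(\Xi')-\E L_a(\Gamma)|\le Ck^{-1/6}\ln k$ for $k\ge2$.

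\emph{Removing the constraint.} With a fixed rule for ties, the maximizer $\sigma^*$ in the definition of $G_a(m)$ depends on $\Gamma$ only through $\Gamma^{\mathsf T}\Gamma$. By rotation invariance, $\Gamma\sigma^*/|\Gamma\sigma^*|$ is therefore uniform on the sphere. With probability tending to one, all its coordinates are smaller than $k^{-1/2}$ in absolute value. Thus $\E L_a(\Gamma)=G_a(m)+o(1)$, uniformly in $a$ and $m$. \qed

\section{Proof of Lemma \ref{lem:probe}}\label{app:probe}

We argue by induction on the word. Suppose that $x=x^w$ is stable and that $\|x\|_N\to n_w$. This is true for the empty word.

Since $|x_i|\le1$, Hoeffding's inequality, applied conditionally on the other rows, shows that $v_\mu$ is sub-Gaussian. The same then holds for its conditional expectations.

Resample one line, and mark the new vectors with a prime. Stability is equivalent to $\E\|x-x'\|_N^2\to0$. If the line is not the row $\mu$, then averaging over that row and using Jensen's inequality gives
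\[
\E(v_\mu-v_\mu')^2\le C\,\E\|x-x'\|_N^2+C/N .
\]
If the line is the row $\mu$, that one coordinate contributes $O(1/N)$ to $\E\|v-v'\|_N^2$. So $v$ is stable. The same argument with rows and columns exchanged shows that $z$ is stable. Since $f$ is Lipschitz, $x^{wf}$ is stable as well.

We turn to the norms. For $\mu\ne\nu$, stability allows us to replace $\E_\mu x$ and $\E_\nu x$ by $\E_\mu\E_\nu x$ in the definitions of $v_\mu$ and $v_\nu$, at a cost $o(1)$ in $L^2$. Given the other rows, the two resulting sums are independent. By the central limit theorem, $(v_\mu,v_\nu)$ converges in law to a pair of independent Gaussians of variance $1/\gamma$. The moments converge too, because the coordinates are sub-Gaussian. So $\|v\|_N^2$ has mean tending to $1$ and variance tending to $0$.

In the same way, for $i\ne j$ the pair $(z_i,z_j)$ converges in law to two independent standard Gaussians. Here the central limit theorem applies because $\max_\mu|\E_i\E_jv_\mu|\le\ln N$ with probability tending to one. Hence $\|x^{wf}\|_N\to\|f\|$. \qed

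\section{Proof of Lemma \ref{lem:pin}}\label{app:pin}

By Lemma \ref{lem:probe} and (F4),
\[
\epsilon_N=\max_\ell\E\sup_\sigma|\Theta-\Theta^\ell|\longrightarrow0 .
\]
For a row, this also uses $|v_\mu\tau_\mu|/N\le|v_\mu|/\sqrt N$. Choose $L_N\to\infty$ so slowly that $L_N\le\ln N$ and $e^{CL_N}\epsilon_N\to0$ for every $C$.

Let $t\in[0,L_N]^n$. The order parameters are bounded, so the term $t\cdot\Theta$ is $O(L_N)$, and the level $m_0$ keeps an exponentially small mass. By the choice of $L_N$, the factor $e^{t\cdot(\Theta^\ell-\Theta)}$ and its inverse tend to $1$, uniformly in $\sigma$, in every $L^p$. This proves (b).

The derivative of $\omega(\Theta_j)$ with respect to $t_j$ is the variance of $\Theta_j$ under $\omega$. Averaging over $t\in[0,L_N]^n$, we find a deterministic $t_N$ such that
\begin{equation}\label{eq:thermal}
\E\,\omega\big(|\Theta-\omega(\Theta)|^2\big)\le C/L_N .
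\end{equation}

We now transfer \eqref{eq:thermal} to the cavity averages. The variable $\omega_\ell(F_\ell)$ is tight. For a row, \eqref{eq:cav} and Jensen's inequality give
\[
\omega_\mu(F_\mu)=\tilde\omega_\mu(1/F_\mu)^{-1}\le\exp\big(\beta\,\tilde\omega_\mu(\tau_\mu^2)/2\big),
\]
and $\E\,\omega(\tau_\mu^2)\le C$ by symmetry. For a column, $\E_i\,\omega_i(F_i)\le C$ whenever the other columns of $X$ form a matrix of norm at most $C_0$.

Since $F_\ell\ge1$, we have $\omega_\ell(O)\le\omega_\ell(F_\ell)\,\tilde\omega_\ell(O)$ for $O\ge0$. Together with (b) and \eqref{eq:thermal}, this gives
\begin{equation}\label{eq:cavconc}
\omega_\ell\big(|\Theta^\ell-\omega(\Theta)|\big)\to0\quad\text{in probability.}
\end{equation}

Along a subsequence, $\omega(\Theta)$ converges in law. Let $\theta$ be a point in the support of the limit. For $r>0$, put $\psi_r(x)=(r-|x-\theta|)_+$ and
\[
\W=\frac{\psi_r(\omega(\Theta))}{\E\psi_r(\omega(\Theta))},\qquad
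\W_\ell=\frac{\psi_r(\omega_\ell(\Theta^\ell))}{\E\psi_r(\omega(\Theta))}.
\]
For fixed $r$, the denominator has a positive limit. So these weights are bounded, and \eqref{eq:cavconc} gives (c). Wherever $\W>0$ we have $|\omega(\Theta)-\theta|\le r$.

Finally, let $r=r_N$ tend to zero slowly enough. Then (c) is preserved, the suprema of the weights grow as slowly as we please, and (a) follows from \eqref{eq:thermal} and \eqref{eq:cavconc}. \qed

\end{document}
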